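\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Ot}{\widetilde{O}}

\title{A Retrospective-Reweighting Method with Nearly Optimal,\\ Dimension-Free Sample Complexity in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of computing approximate Karush--Kuhn--Tucker (KKT) points is studied for the minimization of a nonconvex expectation subject to deterministic, possibly nonconvex constraints. Residuals are measured in the $\ell_\infty$-norm. It is assumed that every realization of the objective has a gradient that is bounded and Lipschitz continuous in the $\ell_2$-norm, that the objective is bounded below, that the constraint functions are bounded with bounded and Lipschitz continuous derivatives, and that a nearly feasible point is known. An algorithm is given that finds an $\epsilon$-KKT point with high probability using $\Ot(\epsilon^{-2})$ samples, $\Ot(\epsilon^{-3})$ sampled gradients, and $O(\epsilon^{-4})$ constraint evaluations. These bounds do not depend on the numbers of variables and constraints, even logarithmically. The algorithm reuses its samples, and it corrects the resulting bias by reweighting them. The exponent two is shown to be optimal. So is the exponent three, when the dimension is unrestricted and samples are accessed only through function and gradient evaluations. Hence, on this problem class, a method that evaluates each sample a bounded number of times needs more samples than the proposed method by a factor of nearly $1/\epsilon$.
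\end{abstract}

\section{Introduction}\label{sec.introduction}

The aim of this paper is to determine how many samples, and how much work, are needed to find an approximate KKT point of a constrained problem whose objective is an expectation. We are interested in bounds that hold without convexity and in every dimension. As in the termination tests of many solvers, we measure KKT residuals in the $\ell_\infty$-norm. Estimating a single partial derivative to accuracy $\epsilon$ already takes on the order of $\epsilon^{-2}$ samples. We show that, if the sampled gradients are bounded and Lipschitz continuous and a nearly feasible point is known, then the entire optimization can be carried out with this many samples, up to logarithmic factors.

Our starting point is the retrospective-approximation (RA) interior-point method of Curtis, Khatti, and Robinson \cite{CKR}. An RA method draws a sample $\Scal$, runs a deterministic solver on the sampled objective $f_\Scal$, and then repeats with a larger sample. The returned point $x_\Scal$ depends on $\Scal$, so the usual variance calculation does not apply at it. The analysis in \cite{CKR} therefore assumes a bound of the form
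\begin{equation}\label{eq.assumed}
  \E\big[\|\nabla f(x_\Scal)-\nabla f_\Scal(x_\Scal)\|_\infty^2\big]=O(1/|\Scal|),
\end{equation}
alongside boundedness and Lipschitz conditions in the $\ell_2$-norm. It establishes asymptotic convergence and leaves the total work unbounded. The RA method in \cite{BBG} has a bound of $O(\epsilon^{-4})$ gradient evaluations, under conditions on the sampling error that are uniform in $x$. Such uniform bounds hold in general with constants that grow with the dimension; see, e.g., \cite{MBM}. In fact, \eqref{eq.assumed} cannot hold with a dimension-free constant for exact solves, even for convex problems (Proposition~\ref{prop.equal}). This raises the question of whether any method attains, in every dimension, the rate that \eqref{eq.assumed} suggests.

RA may be compared with methods that draw new samples in every iteration, such as stochastic sequential quadratic programming methods \cite{BCRZ}. Without constraints, variance reduction gives a dimension-free bound of $O(\epsilon^{-3})$ samples \cite{FLLZ}; see also \cite{ZXG} and, for a recent proximal method, \cite{Prox}. The bound holds for the $\ell_2$-norm and hence for the $\ell_\infty$-norm, and we know of no better published bound for either norm that is independent of the dimension. It is optimal as a count of oracle calls, for the $\ell_2$-norm under mean-squared smoothness \cite{ACDFSW}. Oracle calls with reusable samples are studied in \cite{Chen}. A lower bound on oracle calls does not, however, bound the number of distinct samples. The two measures were separated for convex problems in \cite{FSSSSW}, where the nonconvex case was posed as a question.

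\subsection{Contributions}

We prove the following under Assumptions~\ref{ass.problem} and~\ref{ass.start}. Here $\kappa$ and $L$ are a bound and a Lipschitz constant for the gradient of every realization, and $\Delta$ bounds the objective gap at a nearly feasible starting point.
\begin{itemize}
\item For $\epsilon\le\kappa$, our algorithm finds an $\epsilon$-KKT point in the $\ell_\infty$-norm with high probability. It uses $\Ot((\kappa^2+L\Delta)/\epsilon^2)$ samples, $\Ot(\kappa(\kappa^2+L\Delta)/\epsilon^3)$ sampled gradients, and polynomially many other operations (Theorem~\ref{th.main}). It needs neither \eqref{eq.assumed} nor a constraint qualification.
\item Both exponents of $\epsilon$ are optimal. For samples, this is elementary (Proposition~\ref{prop.samples}). For evaluations, we prove a lower bound of order $\epsilon^{-3}/\ln^2(1/\epsilon)$ for all randomized methods that access samples through function and gradient values (Theorem~\ref{th.lower}). The hard instances have one nonconvex inequality constraint and $2^{O(1/\epsilon)}$ variables. Thus, on this class, reusing samples saves a factor of nearly $1/\epsilon$.
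\item The main tool is an estimator that uses $\Ot(\alpha^{-2})$ samples to estimate the means of $1/\alpha$ adaptively chosen functions with values in the Euclidean unit ball, each to $\ell_\infty$-accuracy $\alpha$ (Theorem~\ref{th.estimator}). For this many functions, the general bound of \cite{BNSSSU} is $\Ot(\alpha^{-5/2})$ even in the scalar case.
\end{itemize}

Several ingredients are borrowed. Reweighting a sample to match other estimates is known as calibration \cite{DS}. Updating only after a detected error, and bounding the number of updates, follows the perceptron \cite{Nov} and private multiplicative weights \cite{HR}. Protecting a holdout sample by the short description of what it reveals is from \cite{DFHPRR}. We also use thresholding of noisy estimates \cite{KKMN} and a comparison with answers computed from the population \cite{BF}. Noise has been used to control the sampling error of gradients in \cite{ZCHWB}, and nested gradient differences appear in \cite{ZXG,ABGGMU}. To our knowledge, the new element is a chain of samples in which each is reweighted to imitate the next, with update budgets that halve along the chain.

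\subsection{Notation}

We write $[m]:=\{1,\dots,m\}$, $v^{(i)}$ for the $i$th entry of a vector $v$, and $e_i$ for the $i$th unit vector. The function $\operatorname{clip}$ is the projection of $\R$ onto $[-1,1]$. The letter $C$ stands for a positive absolute constant whose value may change between appearances. The symbol $\Ot$ hides powers of logarithms of the accuracy, the failure probability, and $(\kappa,L,\Delta)$. It never hides a dependence on the dimension. All functions are taken to be measurable.

\subsection{Organization}

The problem and assumptions are stated in \S\ref{sec.problem}. We describe the algorithm in \S\ref{sec.algorithm} and analyze it in \S\ref{sec.analysis}. Lower bounds are proved in \S\ref{sec.lower}, and \S\ref{sec.conclusion} discusses the scope of the results.

\section{Problem Formulation}\label{sec.problem}

Let $\xi$ be a random variable with values in $\Xi$. We consider
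\begin{equation}\label{eq.problem}
  \min_{x\in\R^n}\ f(x):=\E[F(x,\xi)]\quad\text{s.t.}\quad c_\Ecal(x)=0\ \text{ and }\ c_\Ical(x)\le0,
\end{equation}
where $c_\Ecal:\R^n\to\R^p$ and $c_\Ical:\R^n\to\R^q$. We write $c:=(c_\Ecal,c_\Ical)$ and allow $p=0$ or $q=0$. Our first assumption consists of the regularity conditions of \cite[\S2]{CKR}, with those on sampled objectives imposed on each realization.

\begin{assumption}\label{ass.problem}
The function $f$ is finite and bounded below by $f_{\inf}$. The functions $c$ and $F(\cdot,\xi)$, $\xi\in\Xi$, are differentiable. There are known positive constants such that, for all $x,\bar x\in\R^n$ and $\xi\in\Xi$,
\begin{gather*}
  \|\nabla F(x,\xi)\|_2\le\kappa,\qquad \|\nabla F(x,\xi)-\nabla F(\bar x,\xi)\|_2\le L\|x-\bar x\|_2,\\
  \|c(x)\|_2\le\kappa_c,\qquad\|\nabla c(x)\|_2\le\kappa_{\nabla c},\qquad\|\nabla c(x)-\nabla c(\bar x)\|_2\le L_{\nabla c}\|x-\bar x\|_2.
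\end{gather*}
\end{assumption}

By dominated convergence, $\nabla f(x)=\E[\nabla F(x,\xi)]$. We use the five residuals of \cite{CKR}. For a primal-dual point $b=(x,s,y_\Ecal,y_\Ical,z)$ with slack vector $s$, they are
\begin{gather*}
  r_1(b)=\nabla f(x)+\nabla c_\Ecal(x)y_\Ecal+\nabla c_\Ical(x)y_\Ical,\qquad r_2(b)=y_\Ical-z,\\
  r_3(b)=c_\Ecal(x),\qquad r_4(b)=c_\Ical(x)+s,\qquad r_5(b)=\operatorname{diag}(s)z.
\end{gather*}
We call $b$ an \emph{$\epsilon$-KKT point} if $s\ge0$, $z\ge0$, and $\|r_a(b)\|_\infty\le\epsilon$ for all $a\in[5]$. Note that $r_1$ involves the true gradient.

The search for a feasible point is a deterministic task. It needs no samples, and it may end at an infeasible stationary point. We assume that it has succeeded.

\begin{assumption}\label{ass.start}
A point $x_0$ and a number $\Delta>0$ are known such that
\[
  f(x_0)-f_{\inf}\le\Delta\quad\text{and}\quad\big\|\big(c_\Ecal(x_0),\max\{c_\Ical(x_0),0\}\big)\big\|_2\le\epsilon/4.
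\]
\end{assumption}

We count two costs. A \emph{sample} is an independent realization of $\xi$, which may be stored. An \emph{evaluation} returns $F(x,\xi)$ and $\nabla F(x,\xi)$ for one point and one stored realization. Our algorithm uses only the gradients.

\section{Algorithm}\label{sec.algorithm}

The algorithm has three layers. An outer loop decreases a penalty-barrier function along a path of length $O(\Delta/\epsilon)$. A second layer builds gradient estimates along that path from estimates of gradient differences. The third layer estimates the differences from reweighted samples.

\subsection{Penalty-Barrier Method}\label{sec.outer}

We handle the constraints with a classical penalty-barrier function \cite{FM}. Set $\pi:=8\Delta/\epsilon^2$ and $\mu:=\pi\nu^2$, where $\nu>0$ is any number satisfying
\begin{equation}\label{eq.nu}
  \pi\nu^2\le\epsilon,\qquad\sqrt q\,\nu\le\epsilon/4,\qquad 2q\pi\nu\kappa_c\le\Delta.
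\end{equation}
Define
\begin{equation}\label{eq.psi}
  \psi(x):=\min_{s>0}\Big\{\frac\pi2\|c_\Ecal(x)\|_2^2+\frac\pi2\|c_\Ical(x)+s\|_2^2-\mu\sum_{i\in[q]}\ln\frac{s^{(i)}}{\kappa_c+\nu}\Big\}.
\end{equation}
The minimizing slacks and the associated multipliers are
\begin{equation}\label{eq.b}
  s^{(i)}=\tfrac12\Big(\sqrt{c_\Ical^{(i)}(x)^2+4\nu^2}-c_\Ical^{(i)}(x)\Big),\qquad y_\Ecal=\pi c_\Ecal(x),\qquad y_\Ical=z=\pi(c_\Ical(x)+s).
\end{equation}
We denote the resulting primal-dual point by $b(x)$. The remaining parameters of Algorithm~\ref{alg.outer} are
\[
  \eta:=\frac\epsilon6,\qquad K:=\Big\lceil\frac{3L\Delta}{\eta^2}\Big\rceil+1,\qquad L_\psi:=\pi\big(\kappa_{\nabla c}^2+L_{\nabla c}(\kappa_c+\epsilon)\big),\qquad M:=\Big\lceil\frac{L_\psi}{L}\Big\rceil.
\]
The algorithm takes coordinate steps because these tolerate gradient errors that are small only in the $\ell_\infty$-norm. Its inner loop uses no samples.

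\begin{algorithm}[ht]
\caption{Penalty-Barrier Method}\label{alg.outer}
\begin{algorithmic}[1]
\Require $x_0$, accuracy $\epsilon\in(0,\kappa]$, and failure probability $\delta\in(0,\frac12]$
\For{$k=0,\dots,K-1$}
  \State Compute an estimate $g_k$ of $\nabla f(x_k)$ as in \S\ref{sec.tracking}, and set $x\gets x_k$
  \For{$l=1,\dots,M$}
    \State Set $r\gets g_k+\nabla\psi(x)$
    \State \textbf{if} $\|r\|_\infty\le4\eta$ \textbf{then return} $b(x)$
    \State Choose $i$ with $|r^{(i)}|=\|r\|_\infty$, and set $x\gets x-\frac{\eta}{LM}\sgn(r^{(i)})e_i$
  \EndFor
  \State Set $x_{k+1}\gets x$
\EndFor
\State \textbf{return} $b(x_K)$
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Estimates Along a Path}\label{sec.tracking}

A \emph{query} is a function $\phi:\Xi\to\R^n$ with $\|\phi(\xi)\|_2\le1$ for all $\xi$. An \emph{estimator} with accuracy $\alpha$, described in \S\ref{sec.estimator}, receives queries one at a time and answers each with an estimate of its mean.

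Let $J:=\lceil\log_2(\kappa/\eta)\rceil$, and let $\alpha_j:=2^{-j}/(J+2)$ for $j\in\{0,\dots,J\}$. In iteration $k$, let $j$ be the largest integer in $\{0,\dots,J\}$ such that $2^j$ divides $k$. We submit a query $\phi_k$ at \emph{scale} $j$, receive an answer $a_k$, and form $g_k$ as follows:
\begin{equation}\label{eq.g}
\begin{aligned}
  \phi_k&=\frac{\nabla F(x_k,\cdot)}{2^J\eta},&\quad g_k&=2^J\eta\,a_k,&\quad&\text{if }j=J;\\
  \phi_k&=\frac{\nabla F(x_k,\cdot)-\nabla F(x_{k-2^j},\cdot)}{2^j\eta},& g_k&=g_{k-2^j}+2^j\eta\,a_k,&&\text{if }j<J.
\end{aligned}
\end{equation}
The queries at scale $j$ are divided into consecutive groups of $1/\alpha_j$. Each group is served by its own independent estimator, which has accuracy $\alpha_j$ and failure probability $\delta/K$ and is created when first needed.

\subsection{Retrospective Reweighting}\label{sec.estimator}

Given an accuracy $\alpha\in(0,\frac12]$ and a failure probability $\delta\in(0,\frac12]$, set
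\begin{equation}\label{eq.parameters}
\begin{gathered}
  \ell:=\Big\lceil c_0\ln\frac1{\alpha\delta}\Big\rceil,\qquad H:=1+\Big\lceil\log_2\frac1\alpha\Big\rceil,\qquad T:=2^{H-1},\\
  \sigma:=\frac{\alpha}{5\sqrt\ell},\qquad\gamma:=\frac{\alpha}{50H\ell},\qquad N:=\Big\lceil\frac{4\ell}{\gamma^2}\Big\rceil,
\end{gathered}
\end{equation}
where $c_0$ is a large absolute constant that is fixed in \S\ref{sec.analysis}. Note that $1/\alpha\le T\le2/\alpha$. The estimator draws independent sample sets $\Scal_1,\dots,\Scal_H$, each of size $N$. We write $P_h[\cdot]$ for the average over $\Scal_h$ and $P[\cdot]$ for the expectation over $\xi$.

For each $h\in[H-1]$, which we call a \emph{link}, the estimator maintains a function $U_h:\Xi\to\R$. These functions define the weights
\begin{equation}\label{eq.weights}
  w_H:=1\qquad\text{and}\qquad w_h:=(1+\gamma U_h)w_{h+1}\quad\text{for }h\in[H-1].
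\end{equation}
The role of the factor $1+\gamma U_h$ is to make averages over $\Scal_h$ resemble averages over $\Scal_{h+1}$. Link $h$ has a budget of $m_h:=2^{H-h}$ updates.

Algorithm~\ref{alg.estimator} compares consecutive weighted samples on random projections of the query, and it updates a link when the two disagree. The answer is computed from $\Scal_1$ alone. Each later sample influences the answers only through the updates that it causes. Since the budgets halve along the chain, the last sample has so little influence that it remains accurate without weights.

\begin{algorithm}[ht]
\caption{Retrospective-Reweighting Estimator}\label{alg.estimator}
\begin{algorithmic}[1]
\Require $\alpha$ and $\delta$, with the parameters in \eqref{eq.parameters}
\State Draw $\Scal_1,\dots,\Scal_H$, and set $U_h\gets0$ for all $h\in[H-1]$
\For{each of at most $T$ queries $\phi$}
  \Repeat\Comment{one pass through this loop is a \emph{test}}
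    \State Draw $\omega\sim\Ncal(0,I_n)$, and set $\chi\gets\operatorname{clip}(\omega^\top\phi/\sqrt\ell)$
    \State Set $D_h\gets P_{h+1}[w_{h+1}\chi]-P_h[w_h\chi]$ for all $h\in[H-1]$
    \State Set $U_h\gets U_h+\sgn(D_h)w_{h+1}\chi$ for all $h$ with $|D_h|>4\gamma$, and only then recompute \eqref{eq.weights}
    \State \textbf{if} some link $h$ has now been updated $m_h$ times \textbf{then abort}
  \Until{the last $\ell$ tests for this query caused no update}
  \State Draw $\zeta\sim\Ncal(0,I_n)$, and set $\hat\phi\gets P_1[w_1\phi]$ and $v\gets\hat\phi+\sigma\zeta$
  \State Answer $a$, where $a^{(i)}=v^{(i)}$ if $|\hat\phi^{(i)}|\ge2\sigma$ and $|v^{(i)}|>(2+\sqrt\ell)\sigma$, and $a^{(i)}=0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

After an abort, all remaining answers are zero. The functions $U_h$ are defined on all of $\Xi$ for the analysis, but only their values at the $HN$ samples need to be stored. Each query is evaluated once at each sample.

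\section{Complexity Analysis}\label{sec.analysis}

We analyze the three layers in reverse order. Divide the tests of Algorithm~\ref{alg.estimator} into \emph{rounds}. A round ends at its first test that causes an update or, failing that, at its $\ell$th test, which is followed by an answer. Our first lemma is deterministic. Its last part says that many updates of a link produce a single function on which two samples differ by an unusually large amount.

\begin{lemma}\label{lem.deterministic}
The following hold throughout Algorithm~\ref{alg.estimator}.
\begin{enumerate}
\item[(a)] For all $h$, one has $\frac12\le w_h\le2$ and $\gamma|U_h|\le\frac12$ on $\Xi$.
\item[(b)] There are at most $3T$ rounds and at most $3T\ell$ tests.
\item[(c)] After $m$ updates of link $h$, the function $X:=\gamma U_h/8$ satisfies
\begin{equation}\label{eq.witness}
  P_{h+1}[X]-P_h[X]-4P_h[X^2]\ge\gamma^2m/4.
\end{equation}
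\end{enumerate}
Parts (a) and (b) remain true if the decisions to update, and the signs used, are prescribed arbitrarily.
\end{lemma}
\begin{proof}
We have $\sum_hm_h<2T$. If all weights have been between $\frac12$ and $2$ so far, then $|U_h|\le2m_h$, and so $\sum_h\gamma|U_h|\le4\gamma T\le\frac12$. The products in \eqref{eq.weights} then lie in $[\frac12,e^{1/2}]$, and (a) follows by induction. Fewer than $2T$ rounds end in an update and at most $T$ end in an answer, which gives (b).

For (c), let $u_1,\dots,u_m$ be the functions added to $U_h$, so that $|u_i|\le2$. By \eqref{eq.weights}, the condition $|D_h|>4\gamma$ at the $i$th update reads
\[
  P_{h+1}[u_i]-P_h[u_i]-\gamma P_h[(u_1+\dots+u_{i-1})u_i]>4\gamma.
\]
Moreover, $2\sum_i(u_1+\dots+u_{i-1})u_i=U_h^2-\sum_iu_i^2\ge U_h^2-4m$. Summing over $i$ therefore gives
\[
  P_{h+1}[U_h]-P_h[U_h]-\tfrac\gamma2P_h[U_h^2]\ge2\gamma m.
\]
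Multiplication by $\gamma/8$ yields \eqref{eq.witness}.
\end{proof}

The next lemma shows that \eqref{eq.witness} is very unlikely for a function that is chosen in advance.

\begin{lemma}\label{lem.tail}
Let $X:\Xi\to[-\frac18,\frac18]$ be fixed. Then \eqref{eq.witness} holds with probability at most $e^{-\ell m}$ over $\Scal_h$ and $\Scal_{h+1}$.
\end{lemma}
\begin{proof}
Let $Y:=X+4X^2$, so that $|Y|\le\frac32|X|$, and let $\theta:=P[X+X^2]$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
  P[e^X]\le1+\theta\qquad\text{and}\qquad P[e^{-Y}]\le1-P[X]-4P[X^2]+\tfrac94P[X^2]\le1-\theta.
\]
By independence, $\E\exp(N(P_{h+1}[X]-P_h[Y]))\le(1-\theta^2)^N\le1$. Markov's inequality bounds the probability by $\exp(-N\gamma^2m/4)\le e^{-\ell m}$.
\end{proof}

We will also use the following consequence of the Cauchy--Schwarz inequality. If $\PP$ is absolutely continuous with respect to $\QQ$, then every event $A$ satisfies
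\begin{equation}\label{eq.change}
  \PP(A)^2\le\E_\QQ\big[(d\PP/d\QQ)^2\big]\,\QQ(A).
\end{equation}

We can now prove the guarantee for the estimator. The rule that selects the queries may depend on the distribution of $\xi$ in any manner.

\begin{theorem}\label{th.estimator}
Let $\alpha,\delta\in(0,\frac12]$. Suppose that each query $\phi_t$, $t\in[T]$, is a function of the earlier answers and of randomness that is independent of the estimator. Then, with probability at least $1-\delta$, the answers of Algorithm~\ref{alg.estimator} satisfy
\[
  \|a_t-P[\phi_t]\|_\infty\le\alpha\quad\text{for all }t\in[T].
\]
The number of samples is at most $C\alpha^{-2}\ln^6(1/(\alpha\delta))$.
\end{theorem}
\begin{proof}
The bound on $HN$ follows from \eqref{eq.parameters}. We have $\ell\ge c_0$, $1/(\alpha\delta)\le e^{\ell/c_0}$, and $H\le T\le2/\alpha$. Hence, we can fix an absolute constant $c_0\ge4$ so that
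\begin{equation}\label{eq.large}
  6T\ell+1\le e^{\ell/8},\qquad300e^{-\ell/2}\le\sigma,\qquad He^{-\ell/4}+3T2^{-\ell}+2T\sigma^{-2}e^{-\ell/2}\le\delta.
\end{equation}
Condition on the outside randomness, so that each query is a fixed function of the earlier answers. Regard the Gaussian vectors $\omega$ and $\zeta$ as two lists that are drawn in advance and read in order.

\smallskip\noindent\emph{Step 1: a modified process.}
Let $\bar\phi_t:=P[\phi_t]$. Define $d_t:=\hat\phi_t-\bar\phi_t$ if no abort has occurred and $\|\hat\phi_t-\bar\phi_t\|_2\le\sigma$, and define $d_t:=0$ otherwise. The modified process performs tests and updates as in Algorithm~\ref{alg.estimator} until an abort. However, it answers every query, including those after an abort, by setting $v_t:=\bar\phi_t+d_t+\sigma\zeta_t$ and
\begin{equation}\label{eq.modified}
  a_t^{(i)}:=\begin{cases}v_t^{(i)}&\text{if }|\bar\phi_t^{(i)}|\ge\sigma\text{ and }|v_t^{(i)}|>(2+\sqrt\ell)\sigma,\\0&\text{otherwise.}\end{cases}
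\end{equation}
In this process, $\phi_t$ is a function of $v_1,\dots,v_{t-1}$ alone. We analyze the modified process and show in Step~6 that it agrees with the algorithm with high probability.

\smallskip\noindent\emph{Step 2: replaying a run.}
The \emph{record} of link $h$ is the vector in $\{-1,0,1\}^{3T\ell}$ whose $i$th entry is the sign used to update $U_h$ at the $i$th test, or zero if there was no such update. It has at most $m_h$ nonzero entries. So there are at most $(6T\ell+1)^{m_h}\le e^{\ell m_h/8}$ possible records. All test functions $\chi$ and all of $U_1,\dots,U_{H-1}$, as functions on $\Xi$ and at all times, are determined by either of the following collections of data.
\begin{enumerate}
\item[(i)] For a given $h\in\{2,\dots,H\}$: the two Gaussian lists, the samples $\Scal_1,\dots,\Scal_{h-1}$, and the records of links $h-1,\dots,H-1$.
\item[(ii)] The list of vectors $\omega$, the vectors $v_1,\dots,v_T$, and the records of all links.
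\end{enumerate}
To see this, replay the process one test at a time. In (i), the decisions of links $1,\dots,h-2$ are computed from the given samples and the current weights, the other decisions are read from the records, and the answers are computed from $\Scal_1$. In (ii), all decisions are read from the records, and the answers are given by \eqref{eq.modified}. In both cases, the decisions determine when a query is answered and when an abort occurs. A replay is defined for every possible choice of the records, and parts (a) and (b) of Lemma~\ref{lem.deterministic} apply to it.

\smallskip\noindent\emph{Step 3: an abort is unlikely.}
If link $h$ causes an abort, then the final function $X=\gamma U_h/8$ satisfies \eqref{eq.witness} with $m=m_h$. First let $2\le h\le H-1$, and condition on the Gaussian lists and on $\Scal_1,\dots,\Scal_{h-1}$. Since $m_{h-1}+\dots+m_{H-1}\le4m_h$, replay (i) shows that $X$ belongs to a family of at most $e^{\ell m_h/2}$ functions. This family does not depend on $\Scal_h$ or $\Scal_{h+1}$, and its members satisfy $|X|\le\frac1{16}$. By Lemma~\ref{lem.tail} and a union bound, link $h$ causes an abort with probability at most $e^{-\ell m_h/2}\le e^{-\ell/4}$.

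Now let $h=1$, so that $m_1=T$. Let $\PP$ be the joint law of the samples, the list of vectors $\omega$, and $v_1,\dots,v_T$. These variables determine the run. Given the samples, the list, and $v_1,\dots,v_{t-1}$, the vector $v_t$ has law $\Ncal(\bar\phi_t+d_t,\sigma^2I_n)$. Define $\QQ$ by replacing each of these conditional laws with $\Ncal(\bar\phi_t,\sigma^2I_n)$. Under $\QQ$, the $t$th factor of $d\PP/d\QQ$ has conditional second moment $\exp(\|d_t\|_2^2/\sigma^2)\le e$. Thus, $\E_\QQ[(d\PP/d\QQ)^2]\le e^T$.

Since $\bar\phi_t$ depends only on $v_1,\dots,v_{t-1}$, the vectors $v_t$ and $\omega$ are jointly independent of the samples under $\QQ$. Given these vectors, replay (ii) places $X$ in a family of at most $e^{\ell T/2}$ functions. By Lemma~\ref{lem.tail}, an abort caused by link $1$ has $\QQ$-probability at most $e^{-\ell T/2}$. By \eqref{eq.change}, its $\PP$-probability is at most $e^{T/2-\ell T/4}$. This is at most $e^{-\ell/4}$, since $T\ge2$ and $\ell\ge4$.

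\smallskip\noindent\emph{Step 4: the last sample is accurate.}
Apply replay (i) with $h=H$. Since $m_{H-1}=2$, all test functions belong to a family of at most $3T\ell e^{\ell/4}\le e^{\ell}$ functions that does not depend on $\Scal_H$. They take values in $[-1,1]$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq.top}
  |P_H[\chi]-P[\chi]|\le4\gamma\quad\text{for every test that is performed,}
\end{equation}
except with probability at most $2e^{\ell-8N\gamma^2}\le e^{-\ell/4}$. When \eqref{eq.top} holds, summing the differences $D_h$ shows that every test that causes no update satisfies
\begin{equation}\label{eq.passed}
  \sqrt\ell\,\big|P_1[w_1\chi]-P[\chi]\big|\le4\gamma H\sqrt\ell=0.4\sigma.
\end{equation}

\smallskip\noindent\emph{Step 5: the tests detect Euclidean errors.}
Condition on the samples and on everything before the start of a round. Then $\phi$, $w_1$, and $d:=P_1[w_1\phi]-P[\phi]$ are fixed, and the next $\ell$ vectors $\omega$ are independent standard Gaussians. Suppose that $\|d\|_2>\sigma$. For one such $\omega$, let $R:=\max\{|\omega^\top\phi|-\sqrt\ell,0\}$ be the amount removed by clipping. Then
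\[
  \sqrt\ell\,\big|P_1[w_1\chi]-P[\chi]\big|\ge|\omega^\top d|-\big(2P_1[R]+P[R]\big).
\]
We have $|\omega^\top d|>\sigma/2$ with probability at least $0.6$. For each $\xi$, the variable $\omega^\top\phi(\xi)$ is centered Gaussian with variance at most one, so $\E_\omega R(\xi)\le e^{-\ell/2}$. By Markov's inequality and \eqref{eq.large}, the subtracted term exceeds $\sigma/10$ with probability at most $0.1$. Hence, each $\omega$ violates \eqref{eq.passed} with probability at least $\frac12$, and all $\ell$ of them satisfy it with probability at most $2^{-\ell}$.

The weights do not change during a round that ends in an answer. A union bound over the rounds, together with Steps 3 and 4, gives the following. Except with probability $He^{-\ell/4}+3T2^{-\ell}$, there is no abort and
\begin{equation}\label{eq.l2}
  \|\hat\phi_t-\bar\phi_t\|_2\le\sigma\quad\text{for all }t\in[T].
\end{equation}

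\smallskip\noindent\emph{Step 6: return to the algorithm.}
Let $A_t:=\{i:|\bar\phi_t^{(i)}|\ge\sigma\}$. This set has at most $\sigma^{-2}$ elements and is determined before $\zeta_t$ is read. Except with probability $2T\sigma^{-2}e^{-\ell/2}$, we therefore have $|\zeta_t^{(i)}|\le\sqrt\ell$ for all $t$ and all $i\in A_t$. By \eqref{eq.large}, this event and the one in Step~5 hold together with probability at least $1-\delta$. Assume that they do, so that $v_t=\hat\phi_t+\sigma\zeta_t$.

If $|\hat\phi_t^{(i)}|\ge2\sigma$, then $i\in A_t$ by \eqref{eq.l2}. Conversely, if $i\in A_t$ and $|v_t^{(i)}|>(2+\sqrt\ell)\sigma$, then $|\hat\phi_t^{(i)}|>2\sigma$. Thus, \eqref{eq.modified} gives the same answer as Algorithm~\ref{alg.estimator}. By induction on $t$, the two processes coincide.

Finally, consider $|a_t^{(i)}-\bar\phi_t^{(i)}|$. It is less than $\sigma$ if $i\notin A_t$. If $i\in A_t$, then $|v_t^{(i)}-\bar\phi_t^{(i)}|\le(1+\sqrt\ell)\sigma$ and $|a_t^{(i)}-v_t^{(i)}|\le(2+\sqrt\ell)\sigma$. In both cases, the error is at most $5\sqrt\ell\sigma=\alpha$.
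\end{proof}

Our next result applies to every rule for choosing the iterates, provided that the steps are short. It can therefore be combined with solvers other than Algorithm~\ref{alg.outer}.

\begin{theorem}\label{th.tracking}
Suppose that Assumption~\ref{ass.problem} holds. Let $\eta\in(0,\kappa]$, $\delta\in(0,\frac12]$, $K\ge1$, and $\Lambda:=\ln(2K\kappa/(\eta\delta))$. Suppose that $x_0$ is fixed and that each later $x_k$ is a function of $g_0,\dots,g_{k-1}$ with $\|x_k-x_{k-1}\|_2\le\eta/L$. Then, with probability at least $1-\delta$, the estimates \eqref{eq.g} satisfy
\[
  \|g_k-\nabla f(x_k)\|_\infty\le\eta\quad\text{for all }k\in\{0,\dots,K-1\}.
\]
Every run uses at most $C\Lambda^8(K+\kappa^2/\eta^2)$ samples and at most $C\Lambda^8(K\kappa/\eta+\kappa^2/\eta^2)$ evaluations.
\end{theorem}
\begin{proof}
Each $\phi_k$ takes values in the unit ball, because $\kappa\le2^J\eta$ and $L\|x_k-x_{k-2^j}\|_2\le2^j\eta$. An estimator interacts with the rest of the procedure only through its answers, and the randomness of the other estimators is independent of its own. Theorem~\ref{th.estimator} thus applies to each of the at most $K$ estimators, with unused queries set to zero. So all answers have their stated accuracy with probability at least $1-\delta$.

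An answer at scale $j$ then contributes an error of at most $2^j\eta\alpha_j=\eta/(J+2)$. If $k$ has scale $j<J$, then $k-2^j$ has a larger scale. Hence, unrolling \eqref{eq.g} writes $g_k$ as a sum of at most $J+1$ terms, and the corresponding exact means sum to $\nabla f(x_k)$. This proves the error bound.

There are at most $K2^{-j}+1$ queries at scale $j$, and so at most $K2^{-j}\alpha_j+2$ estimators. Each holds at most $C\Lambda^6\alpha_j^{-2}$ samples. The total number of samples is at most
\[
  C\Lambda^6\sum_{j=0}^J\big(K2^{-j}\alpha_j^{-1}+2\alpha_j^{-2}\big)\le C\Lambda^6(J+2)^2(K+4^J).
\]
A query costs at most two evaluations per sample of its estimator. The total number of evaluations is at most
\[
  C\Lambda^6\sum_{j=0}^J(K2^{-j}+1)\alpha_j^{-2}\le C\Lambda^6(J+2)^2(K2^J+4^J).
\]
The proof is completed by noting that $J+2\le C\Lambda$ and $2^J\le2\kappa/\eta$.
\end{proof}

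Before the main result, we collect the properties of the penalty-barrier function.

\begin{lemma}\label{lem.psi}
Under Assumptions~\ref{ass.problem} and~\ref{ass.start}, the following hold for all $x\in\R^n$, where $b=b(x)$.
\begin{enumerate}
\item[(a)] One has $s>0$, $z>0$, $r_2(b)=0$, $\|r_5(b)\|_\infty\le\epsilon$, and $r_1(b)=\nabla f(x)+\nabla\psi(x)$.
\item[(b)] The gradient $\nabla\psi$ is Lipschitz continuous with constant $L_\psi$.
\item[(c)] One has $\psi(x)\ge\frac\pi2(\|r_3(b)\|_2^2+\|r_4(b)\|_2^2)$ and $\psi(x_0)\le2\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t:=c_\Ical^{(i)}(x)$. From \eqref{eq.b},
\begin{equation}\label{eq.slack}
  s^{(i)}(t+s^{(i)})=\nu^2,\qquad0<s^{(i)}\le|t|+\nu,\qquad0<t+s^{(i)}\le\max\{t,0\}+\nu.
\end{equation}
Thus $s^{(i)}z^{(i)}=\mu\le\epsilon$. Since $s$ is a stationary point of the minimization in \eqref{eq.psi}, the chain rule gives $\nabla\psi(x)=\nabla c(x)y$, where $y=(y_\Ecal,y_\Ical)$. This proves (a).

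The derivative of $t+s^{(i)}$ with respect to $t$ lies in $(0,1)$, so $y$ is Lipschitz continuous in $x$ with constant $\pi\kappa_{\nabla c}$. Also, $\|y\|_2\le\pi(\kappa_c+\epsilon)$ by \eqref{eq.nu} and \eqref{eq.slack}. These facts give (b).

By \eqref{eq.slack}, we have $\nu^2/(\kappa_c+\nu)\le s^{(i)}\le\kappa_c+\nu$. The barrier term in \eqref{eq.psi}, including its sign, is therefore nonnegative and at most $2q\mu\ln(1+\kappa_c/\nu)\le2q\pi\nu\kappa_c\le\Delta$. At $x_0$, Assumption~\ref{ass.start}, \eqref{eq.nu}, and \eqref{eq.slack} give $\|(r_3,r_4)\|_2\le\epsilon/2$. The penalty terms there sum to at most $\pi\epsilon^2/8=\Delta$, which proves (c).
\end{proof}

We now state the guarantee for the complete algorithm.

\begin{theorem}\label{th.main}
Suppose that Assumptions~\ref{ass.problem} and~\ref{ass.start} hold, $\epsilon\in(0,\kappa]$, and $\delta\in(0,\frac12]$. Let $\Theta:=(\kappa^2+L\Delta)/\epsilon^2$. Then Algorithm~\ref{alg.outer} returns an $\epsilon$-KKT point of \eqref{eq.problem} with probability at least $1-\delta$. Every run uses at most
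\[
  C\,\Theta\ln^8(2\Theta/\delta)\ \text{ samples}\qquad\text{and}\qquad C\,\frac{\kappa}{\epsilon}\,\Theta\ln^8(2\Theta/\delta)\ \text{ evaluations,}
\]
and it evaluates $(c,\nabla c)$ at most $C\Theta(1+L_\psi/L)$ times. The last bound is $O(\epsilon^{-4})$ for fixed problem constants.
\end{theorem}
\begin{proof}
An outer iteration takes at most $M$ steps of length $\eta/(LM)$, so Theorem~\ref{th.tracking} applies. Since $K\le C\Theta$ and $1\le\kappa/\epsilon\le\Theta$, it gives the first two cost bounds. The third holds because there are at most $KM$ inner iterations.

Assume that all $g_k$ have error at most $\eta$, which happens with probability at least $1-\delta$. Every point $\bar x$ on the path traced in outer iteration $k$ satisfies $\|\bar x-x_k\|_2\le\eta/L$, and hence
\begin{equation}\label{eq.stale}
  \|\nabla f(\bar x)-g_k\|_\infty\le2\eta.
\end{equation}
A step is taken only if $|r^{(i)}|>4\eta$. Its length is at most $\eta/L_\psi$, so $\nabla\psi$ changes by at most $\eta$ along it. By \eqref{eq.stale}, the directional derivative of $f+\psi$ is at most $-\eta$ throughout the step. Thus, $f+\psi$ never increases, and each complete outer iteration decreases it by at least $\eta^2/L$.

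By Lemma~\ref{lem.psi}(c), the function $f+\psi$ is bounded below by $f_{\inf}$, and its initial value is at most $f_{\inf}+3\Delta$. As $K\eta^2/L>3\Delta$, the algorithm returns from within the inner loop. At the returned point, \eqref{eq.stale} gives $\|r_1\|_\infty\le6\eta=\epsilon$. Moreover, $\psi(x)\le3\Delta$ there, so $\|r_3\|_2^2+\|r_4\|_2^2\le6\Delta/\pi<\epsilon^2$. Lemma~\ref{lem.psi}(a) supplies the remaining conditions.
\end{proof}

The arithmetic is also polynomial. An estimator performs at most $3T\ell$ tests, each costing $O(HN(n+H))$ operations and $n$ scalar Gaussian draws. Summing over the estimators as in Theorem~\ref{th.tracking} gives $\Ot(n\Theta\kappa/\epsilon)$ operations. Each inner iteration of Algorithm~\ref{alg.outer} needs one product with $\nabla c$ and $O(n+p+q)$ further operations.

\section{Lower Bounds}\label{sec.lower}

We first show that solving an equally weighted sampled problem exactly gives no dimension-free guarantee. The example is a smooth variant of one in \cite{SSSS}.

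\begin{proposition}\label{prop.equal}
For each $N\ge1$, there is an unconstrained convex instance with $n=2^N$ and $\kappa=L=\Delta=2$ that has the following property. The average $f_\Scal$ of $N$ independent realizations has a unique stationary point $x_\Scal$, and $\|\nabla f(x_\Scal)\|_\infty\ge\frac14$ with probability at least $1/e$.
\end{proposition}
\begin{proof}
Let $\xi$ be uniform on $\{0,1\}^n$, let $x_0:=0$ and $\tau:=1/(2Nn)$, and set
\[
  F(x,\xi):=\Big(1+\sum_i\xi^{(i)}(x^{(i)})^2\Big)^{1/2}+\tau\sum_i\big(1+(x^{(i)}-1)^2\big)^{1/2}.
\]
The gradient and Hessian of each of the two terms have norm at most one. Also, $F\ge0$ and $F(0,\xi)\le2$. The function $f_\Scal$ is strictly convex and coercive, and the signs of its partial derivatives show that $x_\Scal\in[0,1]^n$.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one index $j$ has $\xi^{(j)}=0$ in all realizations. Stationarity then gives $x_\Scal^{(j)}=1$, and it gives $x_\Scal^{(i)}\le\tau N\sqrt{1+n}$ for $i\ne j$. Hence $\|x_\Scal\|_2^2\le2$. The $j$th partial derivative of $f$ at $x_\Scal$ is therefore at least $\E[\xi^{(j)}]/\sqrt3\ge\frac14$.
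\end{proof}

Next, a standard two-point argument shows that the dependence on $\epsilon$ of the sample bound in Theorem~\ref{th.main} is optimal up to logarithms.

\begin{proposition}\label{prop.samples}
Let $\epsilon\le\kappa/8$ and $2\epsilon^2\le L\Delta$. Suppose that an algorithm uses at most $N$ samples and returns an $\epsilon$-KKT point with probability at least $\frac34$ on every unconstrained instance with $n=1$ and constants $(\kappa,L,\Delta)$. Then $N\ge\kappa^2/(128\epsilon^2)$.
\end{proposition}
\begin{proof}
Let $\xi\in\{-1,1\}$ have mean $\beta$ or $-\beta$, where $\beta:=4\epsilon/\kappa\le\frac12$. Let $x_0:=0$, $F(0,\xi):=0$, and $\nabla F(x,\xi):=\frac\kappa2(\xi+\operatorname{clip}(2Lx/\kappa))$. In both cases, $f(0)-\inf f=2\epsilon^2/L\le\Delta$. The two derivatives $\nabla f$ differ by $4\epsilon$ everywhere, so no point is an $\epsilon$-KKT point for both. The two laws of the sample must therefore have total variation distance at least $\frac12$. Their Kullback--Leibler divergence is $N\beta\ln\frac{1+\beta}{1-\beta}\le4N\beta^2$, so Pinsker's inequality gives $4N\beta^2\ge\frac12$.
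\end{proof}

Our last result concerns evaluations. The bound in \cite{ACDFSW} does not cover our setting, since it uses the $\ell_2$-norm and controls the realizations only in mean square. We instead embed a noisy search on a binary tree, in the spirit of \cite{KK}. A one-dimensional noisy search was used for a related purpose in \cite{FSSSSW}.

\begin{theorem}\label{th.lower}
There are positive absolute constants $C_1$, $c_1$, and $\epsilon_1$ with the following property. For each $\epsilon\in(0,\epsilon_1]$, there is a family of instances with $p=0$, $q=1$, and $n\le2^{1/\epsilon}$. They differ only in the distribution of $\xi$, and they satisfy Assumptions~\ref{ass.problem} and~\ref{ass.start} with $\kappa=L=\Delta=\kappa_c=\kappa_{\nabla c}=L_{\nabla c}=C_1$. Consider any randomized algorithm that accesses the samples only through evaluations, of which it makes at most $c_1\epsilon^{-3}/\ln^2(1/\epsilon)$. On some instance in the family, it returns an $\epsilon$-KKT point with probability at most $\frac12$.
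\end{theorem}
\begin{proof}
The symbols introduced here are local to this proof. Let $\tau$ be an absolute constant multiple of $\epsilon$, chosen in Step~2, and let $T:=\lfloor1/(400\tau)\rfloor$. Throughout, $\epsilon_1$ is taken sufficiently small.

\smallskip\noindent\emph{Step 1: the instances.}
The nodes of the tree are the strings of signs of length at most $T$. There is a variable $x_v$ for each non-leaf node $v$, and we put $x_v:=0$ for leaves. If $v$ is obtained by appending the sign $\varrho$ to its parent $w$, let $t_v:=\varrho x_w$. For the root $o$, let $t_o:=5$. Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
  V(x):=\sum_v\big[\varsigma(|x_v|-1)\,\varsigma(5-t_v)+\varsigma(|x_v|-5)\big]\qquad\text{and}\qquad c_\Ical(x):=\frac{V(x)}{1+V(x)}-\frac15.
\]
Each summand involves at most two variables, and each variable occurs in at most three summands. Hence $\|\nabla^2V\|_2\le C$. As $V\ge0$, it follows that $\|\nabla V\|_2^2\le CV$. So $c_\Ical$ and its first two derivatives are bounded by absolute constants. The point $x_0:=0$ is feasible.

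A realization $\xi$ consists of a vector $\xi_v\in\{-1,1\}^4$ for each node. With $w(v)$ denoting the parent of $v$, set
\begin{gather*}
  G_v:=\xi_v^{(1)}+\xi_v^{(2)}x_v+\xi_v^{(3)}x_v^2+\xi_v^{(4)}t_v,\qquad G:=G_o+\sum_{v\ne o}\varsigma(t_v-2)(G_v-G_{w(v)}),\\
  F(x,\xi):=\varsigma(3-4V(x))\,G.
\end{gather*}

Suppose that $V(x)<1$. Then $|x_v|<6$ for all $v$, and $|x_v|\ge2$ implies $t_v>4$. Start at the root and, while the current node $v$ has $|x_v|\ge2$, move to the child given by the sign of $x_v$. Let $u=u(x)$ be the node at which this walk stops, and let $w$ be its parent. By induction on the depth, every node with $t_v\ge2$ lies on the walk. Every node on the walk other than $u$ has $t_v>4$. The sum defining $G$ therefore telescopes, and in a neighborhood of $x$ we have
\begin{equation}\label{eq.local}
  G=\varsigma(t_u-2)\,G_u+(1-\varsigma(t_u-2))\,G_w,
\end{equation}
where $t_u\ge2$ at $x$ and the second term is absent if $u=o$. Since $F=0$ wherever $V\ge\frac34$, it follows that $F$ and its first two derivatives are bounded on $\R^n$ by absolute constants. This verifies the assumptions. It also shows that an evaluation depends on $\xi$ only through $\xi_u$ and $\xi_w$.

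The instances are indexed by a leaf $v^*$. Call $v$ \emph{correct} if it is a prefix of $v^*$. For such a node, let $\beta_v$ be the next sign of $v^*$, with $\beta_{v^*}:=0$. Let $d_v\le2T$ be the distance in the tree from $v$ to $v^*$. All entries of $\xi$ are independent, with means
\begin{equation}\label{eq.means}
  \E[\xi_v]=\begin{cases}\tau\,(100d_v,\,-\beta_v,\,0,\,-1)&\text{if $v$ is correct,}\\ \tau\,(100d_v,\,0,\,1,\,1)&\text{otherwise.}\end{cases}
\end{equation}
These means lie in $[-\frac12,\frac12]$.

\smallskip\noindent\emph{Step 2: an $\epsilon$-KKT point identifies $v^*$.}
At such a point, $c_\Ical(x)\le\epsilon$. Hence $V(x)<\frac12$, and $f=\E[G]$ near $x$. Suppose that $u\ne v^*$. We exhibit a signed unit coordinate vector $d$ with
\begin{equation}\label{eq.direction}
  \nabla f(x)^\top d\le-\tau\qquad\text{and}\qquad\nabla V(x)^\top d\le0.
\end{equation}
Note that $|\E[G_v]-100\tau d_v|\le42\tau$ for all $v$. So, if $u\ne o$, then $\E[G_u-G_w]$ is negative when $u$ is correct and positive otherwise. There are four cases.
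\begin{itemize}
\item \emph{The node $u$ is correct and $t_u<5$.} Increase $t_u=|x_w|$. Both $\E[G_u]$ and $\E[G_w]$ have slope $-\tau$, and \eqref{eq.local} shifts weight toward the smaller of the two. The only factor in $V$ that can have a nonzero derivative is $\varsigma(5-t_u)$, which does not increase.
\item \emph{The node $u$ is correct and $t_u\ge5$.} Then $u$ is not a leaf, and $G=G_u$ near $x$. Move $x_u$ in the direction $\beta_u$. The slope of $f$ is $-\tau$. The slope of $V$ is zero, since $\varsigma(5-t_u)=0$ and $|x_u|<2$.
\item \emph{The node $u$ is incorrect, and $t_u\le4$ or $|x_u|\le1$.} Decrease $t_u$. The slope of $\E[G_u]$ is $-\tau$. The slope of $\E[G_w]$ is $-\tau$ if $w$ is correct and $-2\tau t_u$ otherwise. Again the weight shifts toward the smaller value. In $V$, the summand of $u$ has zero derivative by the condition of this case. The only other term that can have a nonzero derivative is $\varsigma(|x_w|-5)$, which does not increase.
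\item \emph{The node $u$ is incorrect, $t_u>4$, and $|x_u|>1$.} Then $G=G_u$ near $x$. Decrease $|x_u|$. The slope of $f$ is $-2\tau|x_u|$, and $V$ does not increase.
\end{itemize}
This proves \eqref{eq.direction}, and hence $-C_1\le\nabla c_\Ical(x)^\top d\le0$. Since $y_\Ical\ge z-\epsilon\ge-\epsilon$, we obtain $r_1^\top d\le-\tau+C_1\epsilon$. The constant $C_1$ does not depend on $\tau$, so we may set $\tau:=(2+C_1)\epsilon$. This contradicts $\|r_1\|_\infty\le\epsilon$. Thus, $u(x)=v^*$.

\smallskip\noindent\emph{Step 3: finding $v^*$ is expensive.}
A \emph{probe} of a node $v$ returns an independent copy of $\xi_v$. An evaluation can be simulated with at most two probes, by revealing the vectors $\xi_v$ of a sample when they are first needed and storing them. Append a final probe at $u(x)$ for the returned point, when this node is defined. By Step~2, a successful run probes $v^*$.

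Let $v^*$ be uniformly random. For a probe at $v$, extend $v$ to length $T$ with plus signs, and let $\lambda$ be the length of the common prefix of this string and $v^*$. If $\lambda<|v|$, then $v$ is incorrect and $d_v=|v|+T-2\lambda$. Otherwise, $v$ is correct and $d_v=T-|v|$, and for a non-leaf node we have $\beta_v=1$ exactly when $\lambda>|v|$. Hence, \eqref{eq.means} is a function of $(v,\lambda)$, and each of its entries changes by at most $200\tau$ when $\lambda$ changes by one.

Let $D:=\lceil12\log_2(1/\tau)\rceil$ and $B:=\lfloor c_2/(\tau^2D)\rfloor$, where $c_2\in(0,1]$ is a small absolute constant. Divide the first $B\lfloor T/D\rfloor$ probes into blocks of $B$, adding arbitrary probes if there are fewer. Let $A_i$ be the event that some probe in block $i$ has $\lambda\ge iD$. Let $\PP$ be the law of the process in which, for every $i$, the probes in block $i$ are answered with $\min\{\lambda,iD\}$ in place of $\lambda$. This process and the true one agree up to the choice of the first probe that causes some $A_i$. So $\bigcup_iA_i$ has the same probability in both.

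Fix $i$, and consider the probes up to the end of block $i$. Define $\QQ$ like $\PP$, except that block $i$ is answered with $\min\{\lambda,(i-1)D\}$. Under $\QQ$, the probes depend on $v^*$ only through its first $(i-1)D$ signs. Hence $\QQ(A_i)\le B2^{-D}$. For two sign variables with means $m,m'\in[-\frac12,\frac12]$, the likelihood ratio has second moment $1+(m-m')^2/(1-m'^2)$ under the second law. Therefore, if $c_2$ is small enough,
\[
  \E_\QQ\big[(d\PP/d\QQ)^2\big]\le\exp(CB\tau^2D^2)\le2^{D/2}.
\]
By \eqref{eq.change}, $\PP(A_i)\le\sqrt B\,2^{-D/4}\le\tau^2$. There are at most $1/\tau$ blocks, so $\bigcup_iA_i$ has probability at most $\tau\le\frac12$. A probe at $v^*$ has $\lambda=T$ and thus causes one of these events. Since $B\lfloor T/D\rfloor$ is at least a constant multiple of $\epsilon^{-3}/\ln^2(1/\epsilon)$, the theorem follows by averaging over $v^*$.
\end{proof}

Consider a method that succeeds on this family with probability at least $\frac34$ and evaluates each sample at most $R$ times. By Theorem~\ref{th.lower}, it needs at least $c_1\epsilon^{-3}/(R\ln^2(1/\epsilon))$ samples in the worst case. This applies to methods that draw new samples in each iteration, with or without variance reduction. Algorithm~\ref{alg.outer} solves the same instances with $\Ot(\epsilon^{-2})$ samples.

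\section{Conclusion}\label{sec.conclusion}

We have given an algorithm that computes $\epsilon$-KKT points, in the $\ell_\infty$-norm, of nonconvex constrained stochastic problems. Under Assumptions~\ref{ass.problem} and~\ref{ass.start}, it needs $\Ot(\epsilon^{-2})$ samples and $\Ot(\epsilon^{-3})$ evaluations in every dimension, and neither exponent can be improved over the whole class. Reusing samples, which is the principle behind retrospective approximation, thus has a provable advantage over discarding them. Our algorithm obtains this advantage by reweighting its samples, and it does not assume a bound on the sampling error at its iterates.

The results have several limits. They concern the $\ell_\infty$-norm only, and the proof uses bounds on every realization, for which bounds on the variance are no substitute. Without a constraint qualification, the returned multipliers are only known to have $\ell_2$-norm at most $8\Delta/\epsilon$. We have not shown that the term $L\Delta/\epsilon^2$ in the sample bound, or the number of constraint evaluations, is optimal. Finally, the guarantees are for Algorithm~\ref{alg.outer} and do not apply to the Newton-type method of \cite{CKR}. Our constants and logarithmic factors are large, and we have not tested the method numerically.

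\end{document}
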